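\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax\let\labelindent\relax
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\xb}{\bar{x}}
\newcommand{\Mb}{\bar{M}}
\newcommand{\ycmd}{y_{\mathrm{cmd}}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{\LARGE\bf Approximability of the Maximal Safe Set under Symmetric Input-Output Constraints in LTI Systems: A Square-Root Law}
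\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much of the maximal safe set a command governor can retain if it has to be designed in polynomial time. The setting is a Hurwitz, disturbance-free LTI closed loop of order $n$ with rational data and symmetric box limits on its input, output, and command. A control barrier function (CBF)-based governor is constructed that is always feasible, relaxes no limit, and leaves the command unchanged on a set that is within a factor $O(\sqrt{n\log n})$ of the maximal safe set. The factor does not depend on the time scales or the damping of the loop, and the design runs in time polynomial in the bit length of the data. The exponent $1/2$ is shown to be optimal: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method attains a factor $n^{1/2-\varepsilon}$, even for single-input minimum-phase plants of relative degree one. Under the same hypothesis, the least relaxation of the input limit that restores feasibility cannot be approximated within a factor $2^n$.
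\end{abstract}

\section{Introduction}\label{sec:intro}
A control barrier function (CBF) enforces constraints by keeping the state in an invariant operating set \cite{Ames}. When both inputs and outputs are limited, every such set lies inside the maximal safe set, which consists of the states from which the limits can be met forever. States of the maximal safe set that are left out of the operating set represent performance given up by the design.

The authors of \cite{PartI,PartII} propose a CBF-based command governor for simultaneous input and output (I-O) constraints in LTI systems with integral action. They characterize its feasibility on a prescribed set and relax the input limits when the test fails. Related feasibility tests are given in \cite{Mousavi}. These results do not compare the certified set, or the relaxation, with the best that any governor could achieve. Reachability methods \cite{Choi} and set iterations \cite{Rungger} approach the maximal safe set, but come with no polynomial bound on their cost. Backup controllers \cite{Chen}, ellipsoidal reachability \cite{Kaynama}, and invariant ellipsoids \cite{Boyd} scale better but are conservative; an invariant ellipsoid can lose a factor of order $n$ (Remark~\ref{rem:ell}). The authors of \cite{Villanueva} show that verifying control invariance of a polytope is coNP-complete, which leaves open how well the maximal safe set can be approximated.

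In this paper, we settle the exponent in this question for Hurwitz loops with symmetric limits. The contributions are (1) a polynomial-time design of a CBF governor that needs no relaxation and whose operating set is within $O(\sqrt{n\log n})$ of the maximal safe set, (2) a proof that a factor $n^{1/2-\varepsilon}$ is unattainable in polynomial time for the plants of \cite{PartI}, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and (3) under the same hypothesis, inapproximability of the minimal input relaxation. We know of no earlier polynomial-time design with a factor $o(n)$ that is uniform over the plant data. Our constants are large and have not been optimized.

Several ingredients have precedents. Quadratic weights are adjusted to meet variance constraints in \cite{Zhu}, and Riccati gains are scheduled to meet input limits in \cite{Wredenhagen}. Our coupled Riccati equations are those of a Markov jump system \cite{Costa}. The log-determinant accounting is adapted from online row sampling and streaming ellipsoidal rounding \cite{Cohen,Woodruff}, and the passage from mean-square to peak bounds was suggested by the inequalities of \cite{Borwein}. The lower bound combines \cite{Hastad} with randomized products \cite{Berman} and sparse trigonometric polynomials, whose computational hardness goes back to \cite{Plaisted}. The new step is a monotone chain of Riccati equations, one for each time scale, in which all time scales share a single budget of order $n\log n$.

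Section~\ref{sec:setting} states the problem and Section~\ref{sec:gov} introduces the governor. Section~\ref{sec:sol} gives the design and its guarantee, and Section~\ref{sec:hard} gives the lower bound. Lemmas and propositions are proved in the Appendix. We write $\nm{x}_H:=(x\T Hx)^{1/2}$ and $\E(H):=\{x:\nm{x}_H\le1\}$. Unsubscripted norms are Euclidean or spectral, $\log$ is the natural logarithm, and $\sat$ clips each component to $[-1,1]$.

\section{Problem Setting}\label{sec:setting}
Following \cite{PartI}, the plant and its PI controller are
\begin{equation}\label{eq:plant}
\begin{gathered}
\dot x_p=A_px_p+B_pu,\quad y=C_{\rm reg}x_p+D_{\rm reg}u,\\
z=C_{\lim}x_p,\quad \dot e_I=y-y_g,\quad u=-K_Px_p-K_Ie_I,
\end{gathered}
\end{equation}
with $u,y,z,e_I,y_g\in\R^m$. In terms of $\xb:=(x_p,e_I)\in\R^n$, the loop is $\dot\xb=\bar A\xb+B_yy_g$. A governor produces $y_g$ from $\xb$ and a desired command $\ycmd$. It must ensure that, componentwise and for all $t\ge0$,
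\begin{equation}\label{eq:req}
u_{\min}\le u\le u_{\max},\ \ z_{\min}\le z\le z_{\max},\ \ \nm{y_g}_\infty\le\alpha_g .
\end{equation}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em]
\item $\bar A$ is Hurwitz;
\item $u_{\max}=-u_{\min}>0$, $z_{\max}=-z_{\min}>0$, and $\alpha_g>0$;
\item all matrices and limits are rational.
\end{enumerate}
\end{assumption}

The relative-degree and minimum-phase assumptions of \cite{PartI} are not needed for the design. The next definition extends \cite[Def.~1]{PartI} to arbitrary governors and sets.

\begin{definition}
A governor satisfies \emph{simultaneous input and output constraint feasibility (SIOCF)} on a set if, for every initial state in the set and every bounded piecewise continuous $\ycmd$, the closed loop has a unique solution on $[0,\infty)$, and this solution remains in the set and obeys \eqref{eq:req}.
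\end{definition}

Such solutions are bounded by (A1).

\begin{definition}
The \emph{maximal safe set} $\K$ is the set of initial states from which some measurable $y_g$ ensures \eqref{eq:req}.
\end{definition}

The set $\K$ is convex and symmetric, and a trajectory that obeys \eqref{eq:req} never leaves it. It contains every set on which any governor satisfies SIOCF.

\begin{problem}\label{prob:main}
Design, in time polynomial in the bit length of the data, a governor that satisfies SIOCF on a set containing $\K/\gamma$, where $\gamma$ depends only on $n$ and is as small as possible.
\end{problem}

We normalize \eqref{eq:plant}--\eqref{eq:req} as follows. The states that are unobservable from $(z,u)$ form an $\bar A$-invariant subspace that does not affect \eqref{eq:req}. We factor it out, which can only lower $n$, and identify sets with their preimages. With $\zeta:=y_g/\alpha_g$ we obtain
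\begin{equation}\label{eq:sys}
\dot x=Ax+B\zeta,\qquad \nm{Cx}_\infty\le1,\quad\nm{\zeta}_\infty\le1,
\end{equation}
where $A$ is Hurwitz, $(A,C)$ is observable, and $C\in\R^{p\times n}$ with $p=2m$. Sections~\ref{sec:gov} and \ref{sec:sol} apply to every rational system \eqref{eq:sys} with these two properties and any $p$.

Fix a rational margin $\delta\in(0,\frac12]$, and let $L$ be the bit length of $(A,B,C,\delta)$.

\begin{lemma}\label{lem:R}
One can compute in polynomial time rational $P\succ0$ and $\lambda>0$, and a power of two $R\le2^{\poly(L)}$, such that
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $A\T P+PA\preceq-4\lambda P$, and $\nm{Cx}_\infty\le\delta\nm{x}_P$ for all $x$;
\item $R\ge\max\{2,n,m,p,\nm A,\nm B,\nm C,\nm P,1/\lambda\}$;
\item $R^{-1}\E(I)\subseteq\K\subseteq R\,\E(I)$.
\end{enumerate}
\end{lemma}

\section{Projection CBF Governor}\label{sec:gov}
The barrier is built from the distance to a convex set that can be kept invariant up to a small leak.

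\begin{definition}\label{def:core}
A nonempty compact convex set $S$ is a \emph{core} if every $s\in S$ satisfies $\nm{Cs}_\infty\le1-\delta$ and is the initial point of a $C^1$ curve in $S$ with initial velocity
\begin{equation}\label{eq:core}
As+B\zeta_s-d,\qquad\nm{\zeta_s}_\infty\le1,\quad\nm d_P\le\lambda .
\end{equation}
\end{definition}

Let $\Pi x$ be the point of $S$ nearest to $x$ in $\nm\cdot_P$. Define
\[
h(x):=1-\nm{x-\Pi x}_P^2,\qquad\Omega:=\{x:h(x)\ge0\},
\]
and the governor $y_g=\alpha_g\zeta$ with
\begin{equation}\label{eq:gov}
\zeta=\sat\Big(\sat\Big(\frac{\ycmd}{\alpha_g}\Big)-\frac{2m}{\lambda}B\T P(x-\Pi x)\Big).
\end{equation}

\begin{proposition}\label{prop:gov}
If $S$ is a core, then \eqref{eq:gov} is globally Lipschitz and yields $\dot h+3\lambda h\ge\lambda$ at every state. It satisfies SIOCF on $\Omega$, so that $S\subseteq\Omega\subseteq\K$. Moreover, $y_g=\ycmd$ whenever $x\in S$ and $\nm{\ycmd}_\infty\le\alpha_g$.
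\end{proposition}

As in \cite{PartI}, only the command is modified. Problem~\ref{prob:main} now reduces to the following.

\begin{problem}\label{prob:core}
Compute in polynomial time a core $S$ with $\K\subseteq\gamma S$, for which $\Pi$ is a convex program of polynomial size.
\end{problem}

\section{Solution to Problem~\ref{prob:core}}\label{sec:sol}
Suppose that a rational $H_0\succ0$ with $O(\log R)$ bits per entry and a number $r\in[1,R^2]$ are known such that
\begin{equation}\label{eq:round}
\K\subseteq\E(H_0)\subseteq r\K .
\end{equation}
By Lemma~\ref{lem:R}, $H_0=I/R^2$ and $r=R^2$ qualify, and \eqref{eq:round} always implies $R^{-6}I\preceq H_0\preceq R^2I$. Our bound will depend only on $\log r$, so that this crude start can be improved by repetition.

\subsection{A Chain of Riccati Equations}
Let $q_0(x,\zeta):=x\T H_0x$, and let $q_1,\dots,q_{p+m}$ be the squares of the components of $Cx$ and $\zeta$. Each $q_i$ is at most one along any trajectory that obeys the limits in \eqref{eq:sys} for all time.

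Given a rate $\beta>0$, a matrix $H^+\succeq0$, and weights $\nu_i>0$, put $q_\nu:=\sum_i\nu_iq_i$, a positive definite form in $(x,\zeta)$. Consider the unconstrained problem
\begin{equation}\label{eq:lq}
\nm{x(0)}_H^2=\min_{\zeta(\cdot)}\int_0^\infty\! e^{-\beta t}\big(\beta\nm x_{H^+}^2+q_\nu(x,\zeta)\big)dt .
\end{equation}
We use the following standard facts \cite{Willems}. The matrix $H$ is positive definite. The minimum is attained by a feedback $\zeta=Fx$ for which $A_F-\frac\beta2I$ is Hurwitz, where $A_F:=A+BF$. Finally, $H$ is the largest symmetric matrix $X$ such that
\begin{equation}\label{eq:ric}
\beta x\T(X-H^+)x\le q_\nu(x,\zeta)+2x\T X(Ax+B\zeta)
\end{equation}
for all $(x,\zeta)$, and equality holds for $X=H$ and $\zeta=Fx$.

Define $G,Q\succ0$ and the \emph{loads} $\ell_i$ by
\begin{gather}
G:=(H+H_0/256)^{-1},\notag\\
A_FQ+QA_F\T=\beta(Q-G),\label{eq:lyap}\\
\ell_i:=\tr(\Gamma_iQ),\quad\text{where } x\T\Gamma_ix:=q_i(x,Fx).\notag
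\end{gather}
Since $Q=\beta\int_0^\infty e^{-\beta t}e^{A_Ft}Ge^{A_F\T t}dt$, the load $\ell_i$ is the mean of $q_i$ over the time scale $1/\beta$ when the initial state has covariance $G$. The next lemma shows that doubling the weight of an overloaded constraint is paid for by the potential
\[
f(H):=\log\det(H+H_0/256).
\]

\begin{lemma}\label{lem:double}
Let $\ell_i\ge3$, and let $H'$ solve \eqref{eq:lq} with $\nu_i$ replaced by $2\nu_i$. Then $H'\succeq H$ and $f(H')-f(H)\ge\nu_i/\beta$.
\end{lemma}

Set
\begin{equation}\label{eq:rates}
\Mb:=4n\log(1024nr^2),\qquad\beta_k:=2^{J-k}R^{-5}
\end{equation}
for $k=1,\dots,J$, where $J=O(\log R)$ is chosen so that $\beta_1\ge32\Mb R^9$. Algorithm~\ref{alg} visits the time scales from the slowest to the fastest and never decreases a weight.

\begin{algorithm}[t]
\caption{Design of the Riccati chain}\label{alg}
\begin{algorithmic}[1]
\STATE Set $H_{J+1}:=0$ and $\nu_i:=\beta_J/(2(p+m+1))$ for all $i$.
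\FOR{$k=J,J-1,\dots,1$}
\STATE Solve \eqref{eq:lq} and \eqref{eq:lyap} with $\beta=\beta_k$ and $H^+=H_{k+1}$, and estimate every $\ell_i$ to within $1/2$.
\STATE If some estimate exceeds $7/2$, double the weight $\nu_i$ of one such index and return to line 3.
\STATE Store $(H_k,F_k,G_k,Q_k,\nu^k):=(H,F,G,Q,\nu)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:chain}
Algorithm~\ref{alg} executes line 3 at most $O((p+m)\log R)$ times. With $A_k:=A+BF_k$, the following hold:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $H_k\succeq H_{k+1}$ and $A_k\T H_k+H_kA_k\preceq\beta_k(H_k-H_{k+1})$ for $k=1,\dots,J$;
\item $q_i(x,F_kx)\le4\nm x_{Q_k^{-1}}^2$ for all $i$, $k$, and $x$;
\item $\K\subseteq\sqrt{\Mb}\,\E(G_1^{-1})$;
\item $Q_1\succeq G_1/2$.
\end{enumerate}
\end{proposition}

The weights are rational, and the symbols $H,F,G,Q$ always denote the exact matrices that they determine.

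\begin{lemma}\label{lem:bits}
All matrices and loads that occur in Algorithm~\ref{alg} can be computed with error $2^{-b}$ in time $\poly(L,b)$. The eigenvalues of $H$, $G$, and $Q$ lie between $R^{-O(1)}$ and $R^{O(1)}$.
\end{lemma}

\subsection{Construction of the Core}
The ellipsoids $\E(H_k)$ need not satisfy the limits, and the ellipsoids $\E(Q_k^{-1})$ need not be invariant. We combine the two families by splitting the state into one component $\xi_k$ per time scale, with a budget $\pi_k$ for each. For $\pi\in\R^J$, let
\[
\sigma_k:=\sum_{j=1}^{\min\{k+2,J\}}\min\{1,2^{j-k}\}\,\pi_j .
\]
Let $S$ be the set of all points
\begin{equation}\label{eq:S}
s=-A^{-1}B\zeta_e+\frac1{128}\sum_{k=1}^J\xi_k
\end{equation}
for which $\zeta_e\in\R^m$, $\xi_k\in\R^n$, and $\pi\in\R^J$ satisfy
\begin{subequations}\label{eq:soc}
\begin{gather}
\nm{\xi_k}_{H_k}\le\pi_k,\qquad k=1,\dots,J,\label{eq:soca}\\
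\nm{\xi_k}_{Q_k^{-1}}\le8\sigma_k,\qquad k=1,\dots,J,\label{eq:socb}\\
\nm{(\zeta_e,CA^{-1}B\zeta_e)}_\infty\le(1-\delta)\Big(1-\sum_k\pi_k\Big).\label{eq:socc}
\end{gather}
\end{subequations}
Projection onto $S$ is a second-order cone program with $O(nJ+m)$ variables.

\begin{proposition}\label{prop:core}
$S$ is a core, and $\E(G_1^{-1})\subseteq128\,S$.
\end{proposition}

\subsection{Size of the Operating Set}
The first main result solves Problems~\ref{prob:main} and \ref{prob:core} with
\[
\gamma_n:=128\sqrt{12\,n\log(4096\,n)} .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta\in(0,\frac12]$ be rational. There is a deterministic algorithm that computes, to $b$ bits in time $\poly(L,b)$, the data of a set $S$ of the form \eqref{eq:S}--\eqref{eq:soc} and a matrix $\hat H$ such that the following hold:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item the governor \eqref{eq:gov} satisfies SIOCF on $\Omega$ with the original limits;
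\item $\E(\hat H)\subseteq S\subseteq\Omega\subseteq\K\subseteq\gamma_n\,\E(\hat H)$;
\item $S$ contains every equilibrium that meets the limits \eqref{eq:req} scaled by $1-\delta$;
\item if the ungoverned response to $\ycmd$ meets the limits \eqref{eq:req} scaled by $1/\gamma_n$ for all $t\ge0$, then $y_g\equiv\ycmd$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start with $H_0=I/R^2$ and $r=R^2$, and run Algorithm~\ref{alg}. Propositions~\ref{prop:gov}--\ref{prop:core} give
\begin{equation}\label{eq:sandwich}
\tfrac1{128}\E(G_1^{-1})\subseteq S\subseteq\Omega\subseteq\K\subseteq\sqrt{\Mb}\,\E(G_1^{-1}).
\end{equation}
Suppose that $r>2^{13}n$. By Lemma~\ref{lem:bits}, we can compute a rational $H_0'$ with $O(\log R)$ bits per entry such that $G_1^{-1}/(4\Mb)\preceq H_0'\preceq G_1^{-1}/\Mb$. Then $\K\subseteq\E(H_0')\subseteq256\sqrt{\Mb}\,\K$, and
\[
\big(256\sqrt{\Mb}\big)^2=2^{18}n\log(1024nr^2)\le96\,r\log r\le r^2/4 .
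\]
Thus \eqref{eq:round} holds for $(H_0',r/2)$, and we run the algorithm again with this pair.

After at most $2\log_2R$ repetitions, $r\le2^{13}n$. In the run with this $r$ we have $\Mb\le12n\log(4096n)$, so \eqref{eq:sandwich} yields (b) with $\hat H:=128^2G_1^{-1}$. The total running time is polynomial by Proposition~\ref{prop:chain} and Lemmas~\ref{lem:R} and \ref{lem:bits}.

Part (a) is Proposition~\ref{prop:gov}. Part (c) follows by taking $\xi_k=0$ and $\pi=0$ in \eqref{eq:S}. In (d), the ungoverned trajectory stays in $\K/\gamma_n\subseteq S$. It therefore also solves the governed loop, whose solution is unique.
\end{proof}

\begin{remark}\label{rem:ell}
A single invariant ellipsoid cannot achieve this order for the systems \eqref{eq:sys}. Take $A=-\operatorname{diag}(100,\dots,100^n)$, $B=0$, and $C=[1\ \cdots\ 1]$. The point $x=(1,-1,1,\dots)$ is in $\K$, because its output is an alternating sum of decreasing terms. If $\E(Q^{-1})$ is invariant, the matrix with entries $(100^i+100^j)Q_{ij}$ is positive semidefinite. Hence $|Q_{ij}|\le2\cdot10^{-|i-j|}\sqrt{Q_{ii}Q_{jj}}$, and $\frac59D\preceq Q\preceq\frac{13}9D$ for the diagonal part $D$ of $Q$. The limit $CQC\T\le1$ forces $\tr D\le\frac95$. It follows that $x\T Q^{-1}x\ge\frac9{13}n^2/\tr D>n^2/4$, a loss of more than $n/2$.
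\end{remark}

\begin{remark}
If (A2) fails but each interval in \eqref{eq:req} contains zero in its interior, with endpoint magnitudes differing by a factor of at most $a$, one may shrink the intervals to symmetric ones. Theorem~\ref{thm:main}(a),(b) then hold with $a\gamma_n$ in place of $\gamma_n$.
\end{remark}

\section{Limits of Any Design Procedure}\label{sec:hard}
The second main result shows that the exponent in Theorem~\ref{thm:main} cannot be lowered, whatever the form of the barrier.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,\frac12)$. Consider loops \eqref{eq:plant} with $m=1$ and unit limits that satisfy Assumption~\ref{ass}, and in which $z$ is minimum phase with relative degree one. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, even a randomized one, can distinguish the following cases, given such a loop and a rational initial state $\xb_0$:
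\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the command $y_g\equiv0$ ensures \eqref{eq:req};
\item every measurable input with $|u|\le2^n$ results in $\sup_t|z(t)|>n^{1/2-\varepsilon}$.
\end{enumerate}
Under the same hypothesis, no polynomial-time procedure can return, for every such loop, a set $S$ with a polynomial-time membership test and $S\subseteq\K\subseteq n^{1/2-\varepsilon}S$.
\end{theorem}

\begin{proof}
The last assertion follows from the first, since $\xb_0/n^{1/2-\varepsilon}$ lies in $S$ in case (i) and outside $\K$ in case (ii). We may take $\varepsilon$ rational.

We use the following theorem \cite{Hastad}. Consider systems of equations $s_as_bs_c=\tau$ in unknowns $s\in\{\pm1\}^d$, each with distinct $a,b,c$ and a sign $\tau$. For every fixed $\eta\in(0,\frac14)$, it is NP-hard to distinguish \emph{high} instances, in which a fraction $1-\eta$ of the equations can be satisfied, from \emph{low} instances, in which at most a fraction $\frac12+\eta$ can. Fix $\eta$ so that $1-2\eta\ge2^{-\varepsilon/4}$. Instances with bounded $d$ are solved by enumeration, so let $d$ be large. Put $N:=d^{\lceil2/\varepsilon\rceil}$ and $k:=\lceil\log_2N\rceil$.

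\emph{Step 1.} Draw a uniformly random equation and three independent uniform signs, and set $\chi(\theta):=\tau e^{\mathrm i(\pm\theta_a\pm\theta_b\pm\theta_c)}$ for $\theta\in\R^d$. Its expectation $\Phi(\theta)$ is the average of $\tau\cos\theta_a\cos\theta_b\cos\theta_c$ over the equations. This function is multilinear and odd in the cosines, so $\max|\Phi|=\max\Phi$ is attained on $\{0,\pi\}^d$. Hence $\max\Phi^k\ge(1-2\eta)^k\ge\frac12N^{-\varepsilon/4}$ for a high instance, and $\max|\Phi|^k\le(2\eta)^k\le1/N$ for a low one.

\emph{Step 2.} Form $N$ independent products, each of $k$ independent copies of $\chi$, and average their real parts:
\[
g(\theta)=\frac1N\sum_{j=1}^N\tau_j\cos(w_j\T\theta),
\]
where $\tau_j=\pm1$, $w_j\in\mathbb Z^d$, and $\nm{w_j}_1\le3k$. The expectation of $g$ is $\Phi^k$, and both functions are $3k$-Lipschitz in $\nm\cdot_\infty$. Apply Hoeffding's inequality at each point of a uniform grid of $(7N)^d$ points on the torus. With probability at least $1-2(7N)^{-d}$,
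\[
\max|g-\Phi^k|\le\sqrt{\frac{4d\log(7N)}N}+\frac{3k}N=o\big(N^{-1/2+\varepsilon/3}\big).
\]
Assume that this event occurs.

\emph{Step 3.} Let $\theta(t):=(t,Nt,\dots,N^{d-1}t)$. Given $\theta^*\in[0,2\pi)^d$, take $t=2\pi\sum_l\lfloor N\theta_l^*/2\pi\rfloor N^{-l}\le2\pi$. Then $\theta(t)$ is within $2\pi/N$ of $\theta^*$ in every coordinate, modulo $2\pi$. Define
\[
\varphi(t):=\lfloor N^{1/2-\varepsilon/3}\rfloor\,e^{-t}g(\theta(t)).
\]
For a low instance, $\sup_{t\ge0}|\varphi|\le1$. For a high instance, $\sup_{t\ge0}\varphi\ge cN^{1/2-7\varepsilon/12}$ with an absolute constant $c>0$. The frequencies $\omega_j:=\sum_lw_{jl}N^{l-1}$ are integers with $O(d\log N)$ bits. Thus $\varphi(t)=c_0\T e^{A_0t}\psi_0$ with rational $c_0,\psi_0\in\R^{2N}$, where $A_0$ is block diagonal with blocks $\big[\begin{smallmatrix}-1&\omega_j\\-\omega_j&-1\end{smallmatrix}\big]$.

\emph{Step 4.} Let $n:=2N+2$ and consider
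\begin{gather*}
\dot v=-v+u,\quad\dot\psi=A_0\psi,\quad z=2^{-n}v+c_0\T\psi,\\
y=v,\quad\dot e_I=y-y_g,\quad u=-e_I,
\end{gather*}
started at $(v,\psi,e_I)=(0,\psi_0,0)$. The high-frequency gain of $z$ is $2^{-n}\ne0$, and its invariant zeros are the eigenvalues of $A_0$. The closed-loop poles are these eigenvalues and the roots of $s^2+s+1$. The loop therefore belongs to the stated class, and it is built in polynomial time.

For a low instance, $y_g\equiv0$ gives $u\equiv0$ and $z=\varphi$, which is case (i). For a high instance, $|u|\le2^n$ implies $|z-\varphi|\le1$, which gives case (ii) for large $d$. An algorithm separating the two cases would thus decide an NP-hard problem with bounded error.
\end{proof}

\begin{remark}
The procedure of \cite{PartI} restores feasibility by scaling the input limits by a factor $\varrho\ge1$. The least factor that works for some governor equals $1$ in case (i) and is at least $2^n$ in case (ii), where the factor $2^n$ itself fails. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a feasible factor within $2^n$ of the least one therefore cannot be found in polynomial time. The situation changes if all limits are scaled together. By Theorem~\ref{thm:main}(b), the factor $\sup_{x\in X_0}\nm x_{\hat H}$ suffices for a bounded set $X_0$ of initial states and is within $\gamma_n$ of the least common factor.
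\end{remark}

\section{Conclusions}
For Hurwitz LTI loops with symmetric I-O limits, a CBF governor designed in polynomial time can retain the maximal safe set up to a factor $O(\sqrt{n\log n})$, with no relaxation and uniformly over the plant data. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $1/2$ is the best possible. It remains open whether the logarithm can be removed and whether the constants can be made practical. Disturbances, and convergence to the command from the entire operating set, have not been addressed.

\appendix

\subsection{Proof of Lemma~\ref{lem:R}}
Solve the rational linear system $A\T P_0+P_0A=-I$. Take $\lambda:=1/(4\tr P_0)$ and $P:=\delta^{-2}\tr(CP_0^{-1}C\T)P_0$. This gives (a), and (b) holds for some $R=2^{\poly(L)}$. The input $\zeta=0$ shows that $\E(P)\subseteq\K$, which gives the first inclusion in (c).

By (a), the response from rest to any input with $\nm\zeta_\infty\le1$ is bounded by $2^{\poly(L)}$. Hence $\sup_t\nm{Ce^{At}x}\le2^{\poly(L)}$ for $x\in\K$. The observability matrix of $(A,C)$ is rational and injective, so its least singular value is at least $2^{-\poly(L)}$. For $\tau\nm A\le1$, the matrix $A_\tau:=(e^{A\tau}-I)/\tau$ satisfies $\nm{A_\tau-A}\le\tau\nm A^2$. For a suitable $\tau=2^{-\poly(L)}$, the observability matrix of $(A_\tau,C)$ therefore obeys a lower bound of the same form. Since $\nm{CA_\tau^jx}\le(2/\tau)^j\sup_t\nm{Ce^{At}x}$ for $j<n$, we conclude that $\nm x\le2^{\poly(L)}$ on $\K$. \hfill$\square$

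\subsection{Proof of Proposition~\ref{prop:gov}}
The projection $\Pi$ is Lipschitz, and hence so is \eqref{eq:gov}. Solutions therefore exist and are unique on $[0,\infty)$. Let $s:=\Pi x$, $e:=x-s$, $g:=B\T Pe$, and $\kappa:=2m/\lambda$. The function $V:=\nm e_P^2$ is $C^1$ in $x$, with gradient $2Pe$.

If $\kappa|g_i|\ge2$, then $g_i\zeta_i=-|g_i|$. Otherwise, $g_i\zeta_i\le|g_i|(1-\kappa|g_i|)\le-|g_i|+1/\kappa$. With $\zeta_s$ as in \eqref{eq:core}, it follows that $2g\T(\zeta-\zeta_s)\le2m/\kappa=\lambda$.

Since $e\T P(s'-s)\le0$ for all $s'\in S$, Definition~\ref{def:core} yields $e\T P(As+B\zeta_s)\le e\T Pd\le\lambda\sqrt V$. Therefore
\begin{align*}
\dot V&=2e\T PAe+2e\T P(As+B\zeta_s)+2g\T(\zeta-\zeta_s)\\
&\le-4\lambda V+2\lambda\sqrt V+\lambda\le-3\lambda V+2\lambda .
\end{align*}
This is $\dot h+3\lambda h\ge\lambda$, so $\Omega$ is forward invariant. On $\Omega$ we have $\nm{Cx}_\infty\le(1-\delta)+\delta\nm e_P\le1$. On $S$ we have $e=0$, which gives the last assertion. \hfill$\square$

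\subsection{Proof of Lemma~\ref{lem:double}}
For a trajectory $w=(x,\zeta)$, let $\J(w)$ be the cost in \eqref{eq:lq} and let $\J_i(w):=\int_0^\infty e^{-\beta t}q_i(w)\,dt$. Let $w^*$ be optimal from $x_0$, and write $\J_i(w^*)=x_0\T Wx_0$. Then $\nu_iW\preceq H\preceq G^{-1}$ and $\ell_i=\beta\tr(WG)$.

Every trajectory of finite cost from $x_0$ has the form $w^*+w$, where $w$ starts at the origin. Optimality gives $\J(w^*+w)=\J(w^*)+\J(w)$, and $\J(w)\ge\nu_i\J_i(w)$. After the doubling, the cost of $w^*+w$ is therefore at least
\[
\J(w^*)+\nu_i\big(\J_i(w)+\J_i(w^*+w)\big)\ge\J(w^*)+\tfrac{\nu_i}2\J_i(w^*).
\]
Thus $H'\succeq H+\frac{\nu_i}2W$. The matrix $Y:=\frac{\nu_i}2G^{1/2}WG^{1/2}$ has eigenvalues in $[0,\frac12]$, where $\log(1+t)\ge\frac34t$. Consequently,
\[
f(H')-f(H)\ge\tfrac34\tr Y=\tfrac38\,\ell_i\nu_i/\beta\ge\nu_i/\beta.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:chain}}
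\emph{Step 1: monotonicity.} We show that the successive matrices $H$ of line 3 are nondecreasing, starting from $H_{J+1}=0$. Within a stage this is Lemma~\ref{lem:double}. At the start of a stage $k<J$, we have $\nu=\nu^{k+1}$ and, by induction, $H_{k+1}\succeq H_{k+2}$. Inequality \eqref{eq:ric} for stage $k+1$ then gives
\[
0\le q_\nu(x,\zeta)+2x\T H_{k+1}(Ax+B\zeta)\quad\forall(x,\zeta).
\]
This says that $X=H_{k+1}$ satisfies \eqref{eq:ric} for stage $k$, so $H\succeq H_{k+1}$. Together with the equality case of \eqref{eq:ric}, this proves (a) for every completed stage.

\emph{Step 2: the budget.} At any execution of line 3 in stage $k$, put
\[
M:=\frac{\nm\nu_1}{\beta_k}+\sum_{j>k}\frac{\nm{\nu^j}_1}{\beta_j}.
\]
From any $x\in\K$ there is a trajectory that stays in $\K$ and has all $q_i\le1$. Substituting it into \eqref{eq:lq} shows, by induction over the stages, that
\begin{equation}\label{eq:HM}
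x\T Hx\le M\quad\forall x\in\K .
\end{equation}
By \eqref{eq:round}, this implies $H\preceq Mr^2H_0$.

Since $\sum_{l\le j}1/\beta_l\le2/\beta_j$, the initial weights contribute at most $1$ to $M$, and a doubling of $\nu_i$ in stage $j$ contributes at most $2\nu_i/\beta_j$. A doubling occurs only if $\ell_i\ge3$. Step 1 and Lemma~\ref{lem:double} therefore give
\[
M\le1+2\big(f(H)-f(0)\big)\le1+2n\log(1+256Mr^2).
\]
Using $\log t\le t-1$,
\[
\log(1+256Mr^2)\le\log(1024nr^2)+\frac{M+1}{4n}-1 .
\]
Combining the last two inequalities yields $M+1\le\Mb$ throughout the run.

\emph{Step 3: termination, (b), and (c).} By Step 2, no weight ever exceeds $\Mb\beta_1=R^{O(1)}$. Each weight is thus doubled $O(\log R)$ times, which proves the bound on the number of executions. At the end of stage $k$ all loads are at most $4$, and $xx\T\preceq\nm x_{Q_k^{-1}}^2Q_k$ gives (b). By \eqref{eq:round} and \eqref{eq:HM}, $x\T G_1^{-1}x\le M+1\le\Mb$ on $\K$, which is (c).

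\emph{Step 4: (d).} The load bounds give $\nm{Q_1}\le4R^6$ and $\tr(F_1Q_1F_1\T)\le4R$. Hence $\nm{F_1Q_1}\le4R^6$ and $\nm{A_1Q_1}\le8R^7$. By \eqref{eq:lyap} and the choice of $\beta_1$,
\[
\nm{Q_1-G_1}\le16R^7/\beta_1\le1/(2\Mb R^2).
\]
Part (c) and Lemma~\ref{lem:R}(c) give $G_1\succeq I/(\Mb R^2)$, and (d) follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bits}}
By Step 2 above, $\nm H\le\Mb R^2$, and all rates and weights lie between $R^{-O(1)}$ and $R^{O(1)}$. The gain is $F=-D^{-1}B\T H$, where $D$ is the diagonal matrix of the weights of $\zeta$. Hence $F$, $G$, and $G^{-1}$ have norm $R^{O(1)}$. As in the proof of Lemma~\ref{lem:double}, $\nu_0\ell_0\le\beta\tr(HG)\le\beta n$, so $\nm Q\le R^{O(1)}$. Restricting the integrals that define $H$ and $Q$ to $t\le1/(\beta+\nm{A_F})$ gives $H,Q\succeq R^{-O(1)}I$.

The linear map $G\mapsto Q$ in \eqref{eq:lyap} preserves the semidefinite order, so these bounds show that its norm is $R^{O(1)}$. A sufficiently small error in $H$ is therefore amplified by at most $R^{O(1)}$ in $F$, $G$, $Q$, and the loads.

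It remains to compute $H$. It maximizes $\tr X$ subject to the linear matrix inequality \eqref{eq:ric} and $X\succeq-I$. The feasible set contains a ball of radius $R^{-O(1)}$ about the origin, because $q_\nu\succeq R^{-O(1)}I$, and it lies in a ball of radius $R^{O(1)}$. For rational $H^+$, the ellipsoid method \cite{GLS} thus finds a feasible $X$ with $\tr(H-X)\le2^{-b}$ in polynomial time. Since $X\preceq H$, also $\nm{H-X}\le2^{-b}$. Finally, replacing $H^+$ by a matrix between $(1-\eta)H^+$ and $(1+\eta)H^+$ changes $H$ by at most the same factors, by \eqref{eq:lq}. Rounding each $H_k$ to $b+O(\log R)$ bits therefore keeps the error accumulated over the $J$ stages below $2^{-b}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:core}}
The constraints \eqref{eq:soc} are convex and force $\pi\ge0$ and $\sum_k\pi_k\le1$, so $S$ is compact and convex. If $x\in\E(G_1^{-1})$, take $\xi_1=x$, $\pi_1=1$, and all other variables zero. Then \eqref{eq:soc} holds by $H_1\preceq G_1^{-1}$ and Proposition~\ref{prop:chain}(d), and hence $x/128\in S$.

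For $\pi\ge0$, the definition of $\sigma_k$ gives
\begin{equation}\label{eq:sig}
\pi_{k-1}\le2\sigma_k,\quad\sigma_{k-1}\le2\sigma_k,\quad\sum_k\sigma_k\le4\sum_k\pi_k .
\end{equation}
Starting from any solution of \eqref{eq:soc}, hold $\zeta_e$ fixed and let
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\xi_k&=(A_k-\beta_kI)\xi_k+\beta_{k-1}\xi_{k-1},\\
\dot\pi_k&=-\beta_kb_k+\beta_{k-1}b_{k-1},\qquad b_k:=\nm{\xi_k}_{H_{k+1}} .
\end{aligned}
\end{equation}
Terms with an index outside $1,\dots,J$ are omitted. Since $b_J=0$, the sum $\sum_k\pi_k$ is constant, and \eqref{eq:socc} persists.

\emph{Step 1: \eqref{eq:soca} persists.} The function $a_k:=\nm{\xi_k}_{H_k}$ is locally Lipschitz. By Proposition~\ref{prop:chain}(a) and the Cauchy--Schwarz inequality,
\begin{align*}
a_k\dot a_k&\le-\tfrac{\beta_k}2(a_k^2+b_k^2)+\beta_{k-1}a_kb_{k-1}\\
&\le a_k(-\beta_kb_k+\beta_{k-1}b_{k-1})=a_k\dot\pi_k .
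\end{align*}
At a point of differentiability with $a_k=0$, we have $\dot a_k=0$ and $b_k=0$, so again $\dot a_k\le\dot\pi_k$. Thus $\pi_k-a_k$ is nondecreasing. Since $H_{k+1}\preceq H_k$, we obtain $0\le b_k\le a_k\le\pi_k$ for all $t\ge0$.

\emph{Step 2: \eqref{eq:socb} persists.} In \eqref{eq:flow}, budget moves only from an index $j$ to $j+1$, at the rate $\beta_jb_j$. The coefficient of $\pi_j$ in $\sigma_k$ is nondecreasing for $j\le k+2$. Hence
\begin{equation}\label{eq:sigdot}
\dot\sigma_k\ge-\beta_{k+2}b_{k+2}\ge-\beta_k\sigma_k/4 .
\end{equation}
Let $V_k:=\xi_k\T Q_k^{-1}\xi_k$ and $v:=Q_k^{-1}\xi_k$. By \eqref{eq:lyap} and $\beta_{k-1}=2\beta_k$,
\begin{align*}
\dot V_k&=\beta_k\big(-V_k-v\T G_kv+4v\T\xi_{k-1}\big)\\
&\le\beta_k\big(-V_k+4\,\xi_{k-1}\T G_k^{-1}\xi_{k-1}\big).
\end{align*}
We argue by induction on $k$; for $k=1$ the last term is absent. If $V_{k-1}\le64\sigma_{k-1}^2$ for all $t$, then Proposition~\ref{prop:chain}(b) with $i=0$ gives $\nm{\xi_{k-1}}_{H_0}^2\le256\sigma_{k-1}^2$. By \eqref{eq:sig},
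\[
\xi_{k-1}\T G_k^{-1}\xi_{k-1}\le b_{k-1}^2+\sigma_{k-1}^2\le8\sigma_k^2 .
\]
Together with \eqref{eq:sigdot}, this yields
\[
\frac d{dt}\big(V_k-64\sigma_k^2\big)\le-\beta_k\big(V_k-64\sigma_k^2\big).
\]
Hence $V_k\le64\sigma_k^2$ for all $t\ge0$.

\emph{Step 3: the limits and the leak.} By Steps 1 and 2, the $C^1$ curve $s(t)$ defined by \eqref{eq:S} stays in $S$. Summing \eqref{eq:flow} gives $\dot s=As+B\zeta_s-d$, where
\[
\zeta_s:=\zeta_e+\frac1{128}\sum_kF_k\xi_k,\qquad d:=\frac{\beta_J\xi_J}{128}.
\]
By Proposition~\ref{prop:chain}(b) and \eqref{eq:socb}, both $\nm{C\xi_k}_\infty$ and $\nm{F_k\xi_k}_\infty$ are at most $16\sigma_k$. By \eqref{eq:socc} and \eqref{eq:sig}, both $\nm{Cs}_\infty$ and $\nm{\zeta_s}_\infty$ are then at most
\[
(1-\delta)\Big(1-\sum_k\pi_k\Big)+\frac12\sum_k\pi_k\le1-\delta .
\]
Finally, $\nm{\xi_J}_{H_0}\le16\sigma_J\le16$, so $\nm{\xi_J}\le16R^3$. Therefore $\nm d_P\le R^{-5}R^{1/2}R^3\le1/R\le\lambda$, and $S$ is a core. \hfill$\square$

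\end{document}
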